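\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\fs}{\mathfrak s}
\newcommand{\eps}{\varepsilon}

\title{The exact pressure of relativistic and other dense Hopfield networks in the high-storage regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study networks of $N$ binary neurons that store $P\sim\alpha N$ random Boolean patterns and whose energy is an arbitrary continuous function of the sum of the squared Mattis magnetizations. The main example is the ``relativistic'' Hopfield model. Agliari, Alemanno, Barra and Fachechi computed its pressure assuming replica symmetry and the retrieval of a single pattern. We remove both assumptions and obtain an exact variational formula for the whole class, at every load and noise level. The formula comes from the microcanonical entropy of the classical Hopfield model, which we determine at every energy. This entropy is not concave at small load, so it cannot be recovered from the recently found free energy of that model. We also prove that at most one pattern is retrieved at equilibrium in the classical and relativistic networks, that the predicted critical surface is exact, and that the replica-symmetric pressure is strictly too large at low noise.
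\end{abstract}

\section{Introduction}

Associative neural networks have been a meeting point of probability and statistical mechanics since Hopfield introduced his model \cite{Hop} and Amit, Gutfreund and Sompolinsky drew its phase diagram by the replica method \cite{AGS}. Much of the present interest goes to dense networks, where neurons interact in groups of more than two \cite{KH}. One family of these has as energy a nonlinear function of $X=\sum_\mu m_\mu^2$, where $m_\mu$ is the Mattis magnetization of the $\mu$-th pattern. Its prototype is the ``relativistic'' model, with Boltzmann factor $\exp(\frac{\beta N}{\lambda}\sqrt{1+\lambda X})$, first studied at low storage \cite{BBF,ABN}.

The high-storage regime $P/N\to\alpha>0$ was considered by Agliari, Alemanno, Barra and Fachechi \cite{AABF}. Assuming replica symmetry (RS) and a single retrieved pattern, they computed the relativistic pressure, predicted the surface where ergodicity breaks, and proposed an RS formula for a general smooth function of $X$.

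For the classical model, rigorous results were long confined to high noise or small load \cite{BGP,Tal98}. This changed in 2026. Formulas for Gaussian patterns were given in \cite{OAI,CCM}. For Boolean patterns, Barra and Durante proved that the pressure converges \cite{BD}, and Ali, Boursier, Chen, Ho, Issa and Mourrat identified the limit for all $\alpha$ and $\beta$ \cite{Ali}. The last work is the closest to ours. Its result concerns an exponent linear in $X$, and therefore determines only the concave envelope of the entropy at fixed $X$. The envelope suffices for convex exponents, but the relativistic exponent is concave.

Here we compute the entropy itself, and with it the pressure for every continuous function of $X$ (Theorem~\ref{th:entropy}). For the relativistic network this gives an unconditional formula, valid for all $\alpha,\beta,\lambda>0$, whose restriction to constant order parameters is the expression of \cite{AABF} (Theorem~\ref{th:rel}). We show that the Gibbs measure retrieves at most one pattern (Theorem~\ref{th:pure}); for the classical model this is stated as an expectation in \cite{Ali}. We then prove the predicted critical surface (Theorem~\ref{th:crit}). Finally, we show that neither the RS formula nor the concave envelope gives the right pressure in general (Propositions~\ref{pr:rsb} and~\ref{pr:ineq}).

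Several ingredients are borrowed. Slices of fixed magnetization come from \cite{BM,Ali}. Comparing with Gaussian patterns, and reducing to one pattern by concavity in a squared variable, follow the strategy of \cite{Ali}. The pressure of a slice coupled to a sphere is computed there too; we derive the version we need by the method of \cite{BCHIM}. Probing an entropy with nonlinear tilts is the idea of generalized canonical ensembles \cite{CETT}. The new steps are the proof that the spherical tilt sweeps the energies of a slice without jumps, and a covering argument that counts the configurations of the Boolean network directly.

The paper is organized as follows. Sec.~\ref{sec:def} introduces the networks and the variational functionals. Sec.~\ref{sec:gauss} treats Gaussian patterns, and Sec.~\ref{sec:bool} passes to Boolean ones. Sec.~\ref{sec:rel} solves the relativistic network, and Sec.~\ref{sec:crit} studies its phases. Sec.~\ref{sec:concl} contains the conclusions, and Appendix~\ref{app} the computation for a slice coupled to a sphere.

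\section{The networks and their order parameters}\label{sec:def}

\begin{Definition}
Let $P/N\to\alpha\in(0,\infty)$ and let $\xi=(\xi_i^\mu)$ be a $P\times N$ matrix of independent uniform signs. For $\sigma\in\{-1,1\}^N$ and a continuous $\cF:[0,\infty)\to\R$ put
\[
m_\mu=\frac1N\sum_{i=1}^N\xi_i^\mu\sigma_i,\qquad X=\sum_{\mu=1}^Pm_\mu^2,\qquad A_N[\cF]=\frac1N\log\sum_\sigma e^{N\cF(X)}.
\]
The classical network has $\cF(x)=\beta x/2$ and the relativistic one has $\cF(x)=\frac\beta\lambda\sqrt{1+\lambda x}$, with $\beta,\lambda>0$. We write $\omega$ for Gibbs averages and $m_{(1)}\ge m_{(2)}$ for the two largest of the $|m_\mu|$.
\end{Definition}

Let $G$ be a $P\times N$ standard Gaussian matrix. There is $C_0=C_0(\alpha)$ such that $\|\xi\|^2/N$ and $\|G\|^2/N$ exceed $C_0$ with exponentially small probability, and each of their moments is bounded in $N$. In particular, almost surely $\max_\sigma X\le C_0$ for large $N$. These facts and the concentration inequalities used below can be found in \cite{Ver}.

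\begin{Definition}
Let $\cQ$ be the set of nondecreasing maps $q:(0,1]\to[0,1]$. Let $\cP_k$ be the set of nondecreasing maps $p:(0,1]\to[0,\infty)$ that are constant on each interval $(\frac{l-1}k,\frac lk]$, and let $\cP=\bigcup_k\cP_k$. Write $(p,q)=\int_0^1pq$. For $p\in\cP$ set $\zeta(r)=\mathrm{Leb}\{p\le r\}$ and let $\phi_p(r,h)$ solve the Parisi equation
\begin{equation}\label{eq:pde}
\partial_r\phi+\tfrac12\big(\phi''+\zeta(r)\phi'^2\big)=0,\qquad \phi(p(1),h)=\log2\cosh h,
\end{equation}
where primes denote $h$-derivatives. For $m\in[-1,1]$, $q\in\cQ$ and $b\ge0$ define
\begin{gather*}
\psi_m(p)=\inf_{h\in\R}\big[\phi_p(0,h)-hm\big]-\frac{p(1)}2,\qquad S_m(q)=\sup_{p\in\cP}\Big[\psi_m(p)+\frac12(p,q)\Big],\\
D_q(r)=1-r-\int_0^1(q(u)-r)_+\,du,\qquad V_b(q)=\frac12\int_0^1\frac{b\,dr}{1-bD_q(r)},
\end{gather*}
with $V_b(q)=+\infty$ if $bD_q(0)\ge1$. Finally, for $y\in\R$,
\begin{equation}
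\Phi(m,b)=\inf_{q\in\cQ}\big[S_m(q)+\alpha V_b(q)\big],\qquad s_m(y)=\inf_{b\ge0}\Big[\Phi(m,b)-\frac{by}2\Big].
\end{equation}
\end{Definition}

\begin{Remark}
Equation \eqref{eq:pde} is solved by finitely many Gaussian integrations. For constant $p,q$ and a standard Gaussian $Z$,
\begin{equation}\label{eq:const}
\phi_p(0,h)=\E\log2\cosh(h+\sqrt p\,Z),\qquad 2V_b(q)=\frac{bq}{1-b(1-q)}-\log[1-b(1-q)].
\end{equation}
The functional $S_0$ and the function $D_q$ are those of \cite{OAI}.
\end{Remark}

\begin{Definition}
The entropy function is
\begin{equation}\label{eq:s}
s(x)=\sup_{m\in[0,1]}s_m(x-m^2)\quad(x\ge\alpha),\qquad s(x)=\inf_{b\le0}\Big[\Phi_-(b)-\frac{bx}2\Big]\quad(0\le x<\alpha).
\end{equation}
Here, for $b,z\le0$,
\[
\Phi_-(b)=\inf_{q\in\cQ}\Big[S_0(q)+\frac b2\int_0^1\mathcal R(bD_q(r))\,dr\Big],\qquad
\mathcal R(z)=\begin{cases}\alpha/(1-z)&\text{if }(1-\sqrt\alpha)z\le1,\\(1-\sqrt\alpha)^2-1/z&\text{otherwise.}\end{cases}
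\]
\end{Definition}

We shall also use the binary entropy $e(m)=\psi_m(0)=\log2-\frac{m^2}2-\frac{m^4}{12}-\dots$ and the function $I(y)=\frac12\big(y-\alpha-\alpha\log\frac y\alpha\big)$.

\begin{Lemma}\label{le:one}
\emph{(a)} For $p\in\cP$, the map $m\mapsto\psi_m(p)$ is even and continuous, and
\[
u\mapsto\psi_{\sqrt u}(p)+\frac{u^2}{12(1+2p(1))}\quad\text{is concave on }[0,1].
\]
\emph{(b)} $S_m(0)=e(m)$, and $S_m(q)\ge e(m)+\frac14\int_0^1(q-m^2)_+^2$ for all $q\in\cQ$.
\end{Lemma}

Sign conditions on $\phi'''$ of the kind used for (a) appear in \cite{Lop}. The proof of (b) uses the martingale bound of \cite{AC,Mou}.

\begin{proof}
Let $T=p(1)$. The function $\phi=\phi_p$ is even in $h$, its $h$-derivatives are bounded, $0<\phi''\le1$, and $\phi'\to\pm1$ as $h\to\pm\infty$ \cite{AC}. Thus $m\mapsto\psi_m(p)$ is even, finite, concave and upper semicontinuous on $[-1,1]$, hence continuous.

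(a) Let $\mathcal L=\partial_r+\frac12\partial_h^2+\zeta\phi'\partial_h$. Differentiating \eqref{eq:pde} gives $\mathcal L\phi'=0$, $\mathcal L\phi''=-\zeta\phi''^2$ and $\mathcal L\phi'''=-3\zeta\phi''\phi'''$. Set $c(r)=2/(1+2(T-r))$ and $z=\phi'''+c\phi'\phi''$. Since $\partial_rc=c^2$,
\[
\mathcal Lz-(c-3\zeta)\phi''z=c\,\phi'\phi''\big[c(1-\phi'')+2\zeta\phi''\big]\ge0\qquad(h\ge0).
\]
The function $z$ is bounded and vanishes at $r=T$ and at $h=0$. The Feynman--Kac formula, stopped at $h=0$, gives $z\le0$ for $h\ge0$. The inverse $h(m)$ of $\phi'(0,\cdot)$ therefore satisfies $h''(m)=-\phi'''/\phi''^3\ge c(0)m$ on $[0,1)$. As $\partial_m\psi_m=-h(m)$, we get, with $u=m^2$,
\[
\frac{d^2}{du^2}\psi_{\sqrt u}(p)=-\frac1{4m^3}\int_0^ma\,h''(a)\,da\le-\frac{c(0)}{12}.
\]

(b) Comparison with $\zeta\equiv1$ gives $\phi(0,h)\le\log2\cosh h+T/2$. Hence $\psi_m\le e(m)$ and $S_m(0)=e(m)$. For the lower bound let $|m|<1$, let $B$ be a Brownian motion, and define
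\[
dM=(1-M^2)\,dB,\qquad M_0=m,\qquad h_r=h+\int_0^r\zeta M+B_r.
\]
It\^o's formula and $2M\phi'-\phi'^2\le M^2$ give
\[
\phi(0,h)\ge\E\Big[\log2\cosh h_T-\frac12\int_0^T\zeta M^2\Big]\ge\E\Big[e(M_T)+M_Th_T-\frac12\int_0^T\zeta M^2\Big].
\]
Here $\E e(M_T)=e(m)-\frac12\int_0^T\E(1-M^2)$ and $\E M_Th_T=mh+\int_0^T\E(\zeta M^2+1-M^2)$. Since $\E M_r^2\le m^2+r$,
\[
\psi_m(p)\ge e(m)-\frac12\int_0^T(1-\zeta(r))(m^2+r)\,dr=e(m)-\frac{m^2}2\int_0^1p-\frac14\int_0^1p^2 .
\]
This extends to $m=\pm1$ by continuity. Now let $p$ approximate $(q-m^2)_+$.
\end{proof}

\begin{Lemma}\label{le:basic}
We have $s_m(y)=e(m)$ for $y\le\alpha$, while
\begin{equation}\label{eq:ann}
s_m(y)\le e(m)-I(y)\le\log2-I(m^2+y)\qquad(y\ge\alpha),
\end{equation}
the last inequality being strict if $m\ne0$. In \eqref{eq:s} one may assume $m^2\le x-\alpha$. On $[\alpha,\infty)$ the function $s$ starts from $\log2$ and is strictly decreasing as long as it is finite.
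\end{Lemma}

\begin{proof}
From $S_m\ge e(m)$ and $V_b\ge b/2$ we get $\Phi(m,b)\ge e(m)+\alpha b/2$. The choice $q=0$ gives $\Phi(m,b)\le e(m)-\frac\alpha2\log(1-b)$ for $b<1$. Take $b=0$ if $y\le\alpha$, and $b=1-\alpha/y$ otherwise. The second inequality in \eqref{eq:ann} follows from $I'<\frac12$ and $e(m)\le\log2-m^2/2$.

If $m^2>x-\alpha$, then $s_m(x-m^2)=e(m)<e(\sqrt{x-\alpha})\le s(x)$. If $m^2\le x-\alpha$, the concave function $s_m$ has slope at most $-I(y)/(y-\alpha)$ beyond any $y>\alpha$. These two facts give the remaining claims.
\end{proof}

\section{Gaussian patterns at fixed magnetization and energy}\label{sec:gauss}

\begin{Definition}
Split $\{1,\dots,N\}$ into $J$ blocks, possibly empty, of sizes $\pi_jN$. A \emph{slice} $\Sigma$ is the set, assumed nonempty, of the configurations having a prescribed average $a_j$ on each block. Its magnetization $a$ and its dispersion $\nu$ are
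\[
a=\Big(\sum_j\pi_ja_j^2\Big)^{1/2},\qquad\nu=\sum_j\pi_j(a_j^2-a^2)^2 .
\]
By $\Sigma_m$ we mean any sequence of one-block slices with $a_1\to m$. We set $Y=|G\sigma|^2/N^2$ and
\[
L_N(\Sigma,\theta)=\frac1N\E\log\sum_{\sigma\in\Sigma}e^{N\theta(Y)},\qquad g_t(y)=\min_{b>0}\Big[\frac{by}2+I\Big(\frac tb\Big)\Big]\quad(t>0,\ y\ge0).
\]
The last bracket diverges as $b\to0$ and as $b\to\infty$. Its only minimizer is the positive root $b(t,y)$ of $b(\alpha+by)=t$.
\end{Definition}

The tilt $g_t$ arises when the neurons are coupled to a spherical hidden layer. The next statement is a version of the result of \cite[Sec.~3]{Ali}. We prove it in Appendix~\ref{app}.

\begin{Proposition}\label{pr:bip}
Consider slices with $J$ blocks whose parameters converge to $(\pi_j,a_j)_{j\le J}$, and put $\psi=\sum_j\pi_j\psi_{a_j}$. For $t>0$,
\begin{equation}\label{eq:bip}
\lim_{N\to\infty}L_N(\Sigma,g_t)=\inf_{b>0}\inf_{q\in\cQ}\Big\{\sup_{p\in\cP}\Big[\psi(p)+\frac12(p,q)\Big]+\alpha V_b(q)+I\Big(\frac tb\Big)\Big\},
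\end{equation}
and the right side is unchanged if we require $p(1)\le t$. Moreover, $\psi_m$ is concave on $\cP$, and for constant $q$ the supremum defining $S_m(q)$ may be restricted to constant $p$.
\end{Proposition}

\begin{Proposition}\label{pr:gauss}
\emph{(a)} $L_N(\Sigma_m,by/2)\to\Phi(m,b)$ for $b\ge0$. The function $\Phi$ is finite, jointly continuous, and convex in $b$.

\emph{(b)} For every bounded, continuous, nondecreasing $\theta$ and every $y$,
\[
\liminf_NL_N(\Sigma_m,\theta)\ge\theta(y)+s_m(y).
\]
The function $s_m$ takes values in $[0,\log2]\cup\{-\infty\}$ and equals $-\infty$ on $(C_0,\infty)$.

\emph{(c)} Let $b>0$ and $c_b=[12+24b(\alpha+bC_0)]^{-1}$. Uniformly over slices with $J$ blocks,
\[
L_N(\Sigma,by/2)\le\Phi(a,b)-c_b\nu+o(1).
\]
\end{Proposition}

\begin{proof}
Take slices with convergent parameters. For smooth compactly supported $\theta$, Gaussian concentration shows that $N^{-1}\log\sum_\Sigma e^{N\theta(Y)}-L_N(\Sigma,\theta)\to0$ almost surely. By density and the bounds on $\|G\|$, this holds simultaneously for all continuous $\theta$ of at most linear growth. Fix such a realization, with $Y\le C_0$ eventually. On a compact space, every subsequence has a further one satisfying a large deviation principle \cite[Lemma~4.1.23]{DZ}. Along it, Varadhan's lemma gives
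\begin{equation}\label{eq:sub}
L_N(\Sigma,\theta)\to\max_{y\in[0,C_0]}[\fs(y)+\theta(y)]
\end{equation}
for an upper semicontinuous $\fs$. Since we are counting configurations, $\fs$ takes values in $[0,\log2]\cup\{-\infty\}$.

Given $b>0$ and $y\in[0,C_0]$, choose $t=b(\alpha+by)$, so that $g_t(y)=by/2+I(t/b)$. By Lemma~\ref{le:one}(a) and Jensen's inequality, $\psi(p)\le\psi_a(p)-c_b\nu$ whenever $p(1)\le t$. Hence \eqref{eq:bip} and \eqref{eq:sub} yield
\begin{equation}\label{eq:up}
\fs(y)+by/2\le\Phi(a,b)-c_b\nu .
\end{equation}

Now take $\Sigma=\Sigma_m$. Fix $t>0$, a maximizer $y_t$ of $\fs+g_t$, and a minimizing sequence $b_n$ of $\Phi(m,b)+I(t/b)$. By \eqref{eq:up} and \eqref{eq:bip},
\[
\fs(y_t)+g_t(y_t)\le\fs(y_t)+\frac{b_ny_t}2+I\Big(\frac t{b_n}\Big)\le\Phi(m,b_n)+I\Big(\frac t{b_n}\Big)\longrightarrow\fs(y_t)+g_t(y_t).
\]
It follows that
\begin{equation}\label{eq:bt}
b_n\to b_t:=b(t,y_t),\qquad\Phi(m,b_n)\to\fs(y_t)+b_ty_t/2 .
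\end{equation}
The sequence $b_n$ does not depend on the choice of $y_t$, and $b(t,\cdot)$ is injective. So the maximizer $y_t$ is unique, and therefore continuous in $t$. Then $b_t$ is continuous too. It tends to $0$ as $t\to0$ and to $\infty$ as $t\to\infty$, so it takes every positive value.

Let $\fs^*(b)=\max_y[\fs(y)+by/2]$, which is convex and $C_0/2$-Lipschitz. By \eqref{eq:up}, $\fs^*\le\Phi(m,\cdot)$ on $(0,\infty)$. As $\Phi(m,\cdot)$ is nondecreasing, \eqref{eq:bt} gives $\Phi(m,b')\le\fs^*(b)$ for $b'<b$. Hence $\Phi(m,\cdot)=\fs^*$, the case $b=0$ being Stirling's formula. The limit in (a) thus holds for every sequence $a_1\to m$, which forces continuity in $m$. This proves (a). Part (c) follows from \eqref{eq:up}, the continuity of $\Phi$, and the compactness of the set of parameters $(\pi_j,a_j)$.

For (b) it suffices to show that $s_m(y)=\max_{y'\ge y}\fs(y')$, with $\max\emptyset=-\infty$. The inequality $\ge$ is clear from $\Phi(m,\cdot)=\fs^*$. For the other one, let $s_m(y)>-\infty$ and note that
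\begin{equation}\label{eq:sweep}
\log2\ge\fs(y_t)=\Phi(m,b_t)-\frac{b_ty_t}2\ge s_m(y)+\frac{b_t}2(y-y_t).
\end{equation}
By continuity of $y_t$ there are three cases. If $y=y_t$ for some $t$, we are done. If $y<y_t$ for all $t$, take for $y'$ a limit point of $y_t$ as $t\to0$. If $y>y_t$ for all $t$, then \eqref{eq:sweep} forces $y_t\to y$ as $t\to\infty$, and we take $y'=y$. In the last two cases upper semicontinuity gives $\fs(y')\ge s_m(y)$.
\end{proof}

\section{The classical Hopfield network at fixed energy}\label{sec:bool}

We return to Boolean patterns and use Lindeberg's method \cite{Cha} in the following form. Let $u$ and $\theta$ have bounded derivatives of orders one to three, and fix a set $\Sigma$ of configurations and a set of indices $\mu$. Replacing the Boolean entries by Gaussian ones changes
\begin{equation}\label{eq:lind}
\frac1N\E\log\sum_{\sigma\in\Sigma}\exp\Big[N\theta\Big(\frac1N\sum_\mu u(\sqrt N\,m_\mu)\Big)\Big]
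\end{equation}
by $O(N^{-1/2})$, uniformly in both sets. Indeed, the $j$-th derivative of the exponent with respect to one entry is $O(N^{-j/2})$ for $j\le3$, and there are $O(N^2)$ entries.

\begin{Lemma}\label{le:low}
For $m\in[0,1]$, $y\in\R$ and $\eps>0$, almost surely
\[
\liminf_N\frac1N\log\#\{\sigma:X\ge m^2+y-\eps\}\ge s_m(y).
\]
\end{Lemma}

\begin{proof}
Assume $s_m(y)\ge0$, since otherwise it is $-\infty$. A change of signs lets us take $\xi^1\equiv1$. Let $\theta$ be smooth and nondecreasing, equal to $-1$ below $y-\eps/2$ and to $0$ above $y$. Let $u$ be smooth with compact support, with $0\le u(z)\le z^2$ and $u(z)=z^2$ for $|z|\le L$. Put $Y^u=N^{-1}\sum_{\mu\ge2}u(\sqrt N\,m_\mu)$.

Suppose first that the patterns $\mu\ge2$ are Gaussian. Let $Y=\sum_{\mu\ge2}m_\mu^2$, and let $\omega$ be the Gibbs measure of $e^{N\theta(Y)}$ on $\Sigma_m$. It is unchanged by rotations acting on the index $\mu$. Under $\E\omega$ the direction of $(m_\mu)_{\mu\ge2}$ is therefore uniform and independent of $Y$, and
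\[
\E\omega(Y-Y^u)\le\frac N{L^2}\,\E\omega\Big(\sum_{\mu\ge2}m_\mu^4\Big)=\frac{3N\,\E\omega(Y^2)}{L^2(P+1)}=O(L^{-2}).
\]
By Jensen's inequality and Proposition~\ref{pr:gauss}(b),
\[
\liminf_N\frac1N\E\log\sum_{\Sigma_m}e^{N\theta(Y^u)}\ge s_m(y)-O(L^{-2}).
\]
By \eqref{eq:lind} the same holds for Boolean patterns. Changing one pattern changes the logarithm by $O(1)$, so by the bounded differences inequality the bound also holds almost surely. For large $N$ the sum is at most $\#\{X\ge m^2+y-\eps\}+(2/e)^N$. Let $L\to\infty$.
\end{proof}

The next lemma provides the matching upper bound and also controls the individual magnetizations.

\begin{Lemma}\label{le:cover}
Let $\cB\subset(0,\infty)$ be finite and $\eps\in(0,\frac12)$. Almost surely, for large $N$, one can attach to every $\sigma$ numbers $a\in[0,1]$ and $\nu,\rho\ge0$ such that, with an absolute constant $C$,
\begin{gather}
m_{(1)}^2+m_{(2)}^2\le\rho^2,\qquad\rho\le a+C\eps,\qquad(\rho-m_{(1)})^2\le C\big(|a-\rho|+\nu^{1/4}+\eps\big),\label{eq:geom}\\
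\sum_\sigma\max_{b\in\cB}\exp\Big\{N\Big[\frac b2(X-\rho^2)-\Phi(a,b)+c_b\nu\Big]\Big\}\le e^{3\eps N}.\label{eq:cover}
\end{gather}
\end{Lemma}

\begin{proof}
\emph{The slices.} Let $n=\lceil\delta N\rceil$, with $\delta>0$ small. For every set $\Pi$ of $n$ patterns fix an $\eps$-net of the unit sphere of $\R^\Pi$ with at most $(3/\eps)^n$ points. The number of pairs $(\Pi,v)$, with $v$ in the net, is at most $e^{\eta N}$, where $\eta\to0$ as $\delta\to0$.

For a given pair, the variables $h_i=\sum_{\mu\in\Pi}v_\mu\xi_i^\mu$ are i.i.d., uniformly sub-Gaussian, and of variance one. Put $\kappa(v)=\E|h_1|$. If $\delta$ is small, Bernstein's inequality and a union bound show that almost surely, for large $N$ and all pairs,
\[
\frac1N\sum_ih_i^2\le(1+\eps)^2,\qquad\frac1N\sum_i|h_i|\le\kappa(v)+\eps .
\]
Let $\bar h_i$ be $h_i$ rounded towards zero to a multiple of $\eps$ if $|h_i|\le1/\eps$, and let $\bar h_i=0$ otherwise. Then $|\bar h_i|\le|h_i|$ and $\sum_i|h_i-\bar h_i|\le4\eps N$. The level sets of $\bar h$ form at most $J=\lceil2\eps^{-2}\rceil+1$ blocks. They define at most $(N+1)^J$ slices, which depend only on $v$ and on the patterns in $\Pi$.

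Given $\sigma$, let $\Pi$ index the $n$ largest $|m_\mu|$, let $\rho$ be the norm of $m_\Pi=(m_\mu)_{\mu\in\Pi}$, and choose $v$ in the net with $|m_\Pi-\rho v|\le\eps\rho$. Let $a$ and $\nu$ be the parameters of the slice of $(\Pi,v)$ that contains $\sigma$.

\emph{Proof of \eqref{eq:geom}.} The first inequality is clear. If $j(i)$ is the block of $i$, then
\[
(1-\eps)\rho\le v\cdot m_\Pi=\frac1N\sum_ih_i\sigma_i\le\frac1N\sum_i|h_i|\,|a_{j(i)}|+4\eps .
\]
By Cauchy--Schwarz the last average is at most $(1+\eps)a$, whence $\rho\le a+C\eps$. Since $(|a_j|-a)^2\le|a_j^2-a^2|$, it is also at most $a(\kappa(v)+\eps)+2\nu^{1/4}$. Thus
\[
a(1-\kappa(v))\le|a-\rho|+2\nu^{1/4}+C\eps .
\]
Next, a sum of random signs with almost constant modulus has one dominant term, as in \cite{FKN}. Explicitly, Cauchy--Schwarz and the bound on the sixth moment of $h_1$ give
\[
2(1-\|v\|_\infty)\le2-2\sum_\mu v_\mu^4=\E(h_1^2-1)^2\le C\big[\E(|h_1|-1)^2\big]^{1/2}=C\sqrt{2-2\kappa(v)} .
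\]
As $\rho\ge m_{(1)}\ge\rho(\|v\|_\infty-\eps)$, we obtain $0\le\rho-m_{(1)}\le C\sqrt{a(1-\kappa(v))}+C\eps$. This proves \eqref{eq:geom}.

\emph{Proof of \eqref{eq:cover}.} Let $L^2=C_0/\delta$. Choose a smooth even $u$, equal to $z^2$ on $[-L,L]$, with $u''$ compactly supported and $0\le u''\le2$. Fix $(\Pi,v)$ and condition on the patterns in $\Pi$. For $z=(\sqrt N\,m_\mu)_{\mu\notin\Pi}$ define
\[
U(z)=\sum_{\mu\notin\Pi}u(z_\mu),\qquad\tilde U(z)=\inf_{z'}\big[U(z')+2\sqrt{C_0N}\,|z-z'|\big].
\]
The function $\tilde U$ is convex and $2\sqrt{C_0N}$-Lipschitz, and $\tilde U\le U\le|z|^2$. Since $|\nabla U|\le2|z|$, we have $\tilde U=U$ when $|z|^2\le C_0N$.

For a slice $\Sigma$ of $(\Pi,v)$ and $b\in\cB$, let $W=\log\sum_\Sigma e^{b\tilde U/2}$. To bound its mean, replace $\tilde U$ by $U$, pass to Gaussian patterns by \eqref{eq:lind}, and then bound $U$ by $NY$. Proposition~\ref{pr:gauss}(c) gives, uniformly,
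\[
\E W\le N[\Phi(a,b)-c_b\nu+o(1)].
\]
Moreover, $W$ is a convex and $b\sqrt{C_0N}$-Lipschitz function of the remaining entries. Talagrand's convex concentration inequality gives
\[
\mathbb P(W\ge\E W+\eps N)\le2\exp\big(-c\,\eps^2N/(b^2C_0)\big)
\]
with an absolute $c>0$. This rate does not depend on $\delta$. We may therefore choose $\delta$ so that $\eta<\eps$ and a union bound applies to all pairs, slices and $b\in\cB$.

Finally, suppose $X\le C_0$. For the set $\Pi$ attached to $\sigma$, every $|z_\mu|$ is at most $L$, so $\tilde U=N(X-\rho^2)$. Summing over pairs, slices and $b$ bounds the left side of \eqref{eq:cover} by $|\cB|(N+1)^Je^{(\eta+\eps+o(1))N}$.
\end{proof}

The values $x<\alpha$ correspond to negative temperatures. They play no role when $\cF$ is nondecreasing, and the next lemma is the only place where we rely on \cite{OAI}.

\begin{Lemma}\label{le:neg}
For $b\le0$, $A_N[bx/2]\to\Phi_-(b)$ almost surely. The function $\Phi_-$ is $C^1$ on $(-\infty,0]$, and $\Phi_-'(0)=\alpha/2$.
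\end{Lemma}

\begin{proof}
The main theorem of \cite{OAI} concerns Haar rotations $W_N$ of deterministic symmetric matrices whose spectral laws converge to a compactly supported law, with extreme eigenvalues converging to its edges $\lambda_\pm$. It states that, almost surely and in mean,
\[
\frac1N\log\sum_\sigma e^{\sigma\cdot W_N\sigma/2}\to\inf_{q\in\cQ}\Big[S_0(q)+\frac12\int_0^1R(D_q(r))\,dr\Big].
\]
Here $R$ is the $R$-transform of the limit law, continued by $\lambda_+-1/x$ beyond the range of the Stieltjes transform. We apply it to $bG^{\mathsf T}G/N$, conditionally on the spectrum. For the Marchenko--Pastur law $R(x)=b\mathcal R(bx)$, so the Gaussian pressure tends to $\Phi_-(b)$.

Let $\mathcal Z$ be the partition function, let $z_\mu=\sqrt N\,m_\mu$, and let $\mathcal Z_\mu$ and $\omega_\mu$ refer to the system without pattern $\mu$. The third derivative of $\log\mathcal Z$ in $\xi_i^\mu$ is at most $8|b|^3N^{-3/2}\omega(|z_\mu|^3)$ in modulus. Since $e^{bz^2/2}$ is nonincreasing in $|z|$, we have $\omega(|z_\mu|^3)\le\omega_\mu(|z_\mu|^3)$. With $\xi_i^\mu$ frozen at $w$ and the other entries Boolean or Gaussian, this has mean $O(1+|w|^3)$. Lindeberg's method therefore shows that the two mean pressures differ by $O(N^{-1/2})$.

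By Jensen's inequality, $0\le\log(\mathcal Z_\mu/\mathcal Z)\le\frac{|b|}2\omega_\mu(z_\mu^2)$. The martingale differences of $\log\mathcal Z$ along the patterns thus have bounded fourth moments. Burkholder's inequality and Borel--Cantelli give almost sure convergence.

The limit $\Phi_-$ is convex. Since $\mathcal R'$ is Lipschitz, $\Phi_-$ is also an infimum of functions whose derivatives are locally uniformly Lipschitz, so it is locally semiconcave. Hence it is $C^1$. Finally, $\Phi_-(b)=\log2+\alpha b/2+O(b^2)$, because $\inf S_0=\log2$.
\end{proof}

\begin{Theorem}\label{th:entropy}
Let $\alpha>0$. Almost surely, for every $x\ge0$,
\[
\lim_{\eps\to0}\liminf_{N\to\infty}\frac1N\log\#\{\sigma:|X-x|<\eps\}=\lim_{\eps\to0}\limsup_{N\to\infty}\frac1N\log\#\{\sigma:|X-x|<\eps\}=s(x),
\]
and, for every continuous $\cF:[0,\infty)\to\R$,
\begin{equation}\label{eq:main}
\lim_{N\to\infty}A_N[\cF]=\max_{x\ge0}\big[s(x)+\cF(x)\big].
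\end{equation}
If $|\cF|$ grows at most polynomially, \eqref{eq:main} also holds in $L^1$.
\end{Theorem}

\begin{proof}
For $x\in\R$ let $s^+(x)=\max_ms_m(x-m^2)$. Since $\Phi$ is continuous, the maximum is attained and $s^+$ is upper semicontinuous. It is nonincreasing, hence left-continuous.

Let $r>s^+(x)$. By compactness there is a finite set $\cB$ of positive rationals such that every $a\in[0,1]$ satisfies $\Phi(a,b)-\frac b2(x-a^2)<r$ for some $b\in\cB$. By \eqref{eq:geom}, each $\sigma$ with $X\ge x$ contributes at least $e^{-N(r+O(\eps))}$ to \eqref{eq:cover}. Together with Lemma~\ref{le:low}, this shows that almost surely, for all rational $x$ and $\eps>0$,
\begin{equation}\label{eq:tails}
\limsup_N\frac1N\log\#\{X\ge x\}\le s^+(x)\le\liminf_N\frac1N\log\#\{X\ge x-\eps\}.
\end{equation}
Fix a realization for which \eqref{eq:tails} holds, $X\le C_0$ eventually, and Lemma~\ref{le:neg} holds for rational, hence all, $b\le0$. Let $\fs$ now be the entropy in any subsequential large deviation principle for $X$ under counting measure. It suffices to prove that $\fs=s$.

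By \eqref{eq:tails} and left-continuity, $\max_{x'\ge x}\fs(x')=s^+(x)$ for all $x$. The strict monotonicity in Lemma~\ref{le:basic} then gives $\fs=s$ on $[\alpha,\infty)$.

Let $x<\alpha$. For $b\le0$ we have $\max_{x'}[\fs(x')+bx'/2]=\Phi_-(b)$, so $\fs(x)\le s(x)$. For $b<0$ the maximizer must be $x_b=2\Phi_-'(b)$, which is continuous and tends to $\alpha$ as $b\to0$. As in \eqref{eq:sweep},
\[
\log2\ge\fs(x_b)\ge s(x)+\tfrac{|b|}2(x_b-x).
\]
Suppose $s(x)>-\infty$. Either $x=x_b$ for some $b$, or $x<x_b$ for all $b$ and $x_b\to x$ as $b\to-\infty$. In both cases $\fs(x)\ge s(x)$.

The full sequence therefore satisfies the large deviation principle, and Varadhan's lemma gives \eqref{eq:main}. The moment bounds on $\|\xi\|^2/N$ give uniform integrability.
\end{proof}

\section{The relativistic Hopfield network}\label{sec:rel}

\begin{Definition}
The relativistic pressure at magnetization $m\in[0,1]$ is
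\[
\cA(m)=\inf_{0<K\le1}\Big[\frac\beta{2\lambda}\Big(K+\frac1K\Big)+\frac{\beta K}2m^2+\Phi(m,\beta K)\Big].
\]
For the classical network we put instead $\cA(m)=\frac\beta2m^2+\Phi(m,\beta)$.
\end{Definition}

\begin{Theorem}\label{th:rel}
For all $\alpha,\beta,\lambda>0$, the pressure of the relativistic Hopfield network converges almost surely and in $L^1$ to $\max_m\cA(m)$, that is, to
\begin{equation}\label{eq:rel}
\begin{split}
A(\alpha,\beta,\lambda)=\max_{0\le m\le1}\ \min_{0<K\le1}\ \inf_{q\in\cQ}\ \sup_{p\in\cP}\ \inf_{h\in\R}\Big\{&\frac\beta{2\lambda}\Big(K+\frac1K\Big)+\frac{\beta K}2m^2-hm\\
&+\phi_p(0,h)-\frac{p(1)}2+\frac12(p,q)+\alpha V_{\beta K}(q)\Big\}.
\end{split}
\end{equation}
\end{Theorem}

\begin{proof}
Since $\cF$ is increasing and $s\le\log2=s(\alpha)$, Theorem~\ref{th:entropy} and Lemma~\ref{le:basic} give the limit $\max_m\max_{y\ge\alpha}[\cF(m^2+y)+s_m(y)]$. It remains to show that
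\begin{equation}\label{eq:Am}
\cA(m)=\max_{y\ge\alpha}\big[\cF(m^2+y)+s_m(y)\big].
\end{equation}
The inequality $\ge$ follows from $s_m(y)+by/2\le\Phi(m,b)$ and
\begin{equation}\label{eq:tangent}
\cF(x)\le\frac\beta{2\lambda}\Big(K+\frac1K\Big)+\frac{\beta K}2x,\qquad\text{with equality at }K=(1+\lambda x)^{-1/2}.
\end{equation}
Let $y_m$ attain the maximum in \eqref{eq:Am} and put $K_m=(1+\lambda(m^2+y_m))^{-1/2}$. Because $s_m$ is constant below $\alpha$, the point $y_m$ is also a maximizer over $y\ge0$. Since $s_m$ is concave and $\cF'(m^2+y_m)=\beta K_m/2$, the same point maximizes $s_m(y)+\beta K_my/2$ over $\R$. By Legendre duality and Proposition~\ref{pr:gauss}(a), this last maximum is $\Phi(m,\beta K_m)$. So $K_m$ gives equality.
\end{proof}

The proof shows that $K_m\ge K_0:=(1+\lambda(1+C_0))^{-1/2}$, so $\cA$ is continuous. The same duality shows that the classical pressure $A^{\rm cl}(\alpha,\beta)$ is the maximum of the classical $\cA$.

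\begin{Remark}\label{re:rs}
In \eqref{eq:rel} take $q$ and $p$ constant, write $\alpha\beta Kp$ in place of $p$, and impose the stationarity condition $h=\beta Km$. By \eqref{eq:const}, the braces become the RS pressure of \cite[Theorem~2]{AABF}, with $X$ eliminated through $K=(1+\lambda X)^{-1/2}$. We denote by $A_{\rm RS}$ the value of \eqref{eq:rel} when $q$ and $p$ are restricted to constants. By the last assertion of Proposition~\ref{pr:bip}, $A\le A_{\rm RS}$.
\end{Remark}

\begin{Theorem}\label{th:pure}
Consider the classical or the relativistic network, with any $\alpha,\beta,\lambda>0$, and let $\mathcal M$ be the set of maximizers of $\cA$. For every $\eta>0$ there is $c>0$ such that almost surely, for large $N$,
\[
\omega\big(\operatorname{dist}(m_{(1)},\mathcal M)>\eta\ \text{ or }\ m_{(2)}>\eta\big)\le e^{-cN}.
\]
\end{Theorem}

\begin{proof}
Let $A=\max\cA$, let $\gamma>0$ be small, and put $\eps=\gamma/10$. Let $\cB$ be a finite grid in $[\beta K_0,\beta]$, or $\{\beta\}$ in the classical case. By \eqref{eq:tangent}, if the grid is fine enough, for each $a$ there is $b\in\cB$ with
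\[
\cF(x)\le\cA(a)+\eps+\frac b2(x-a^2)-\Phi(a,b)\qquad\text{for all }x\ge0.
\]
With the numbers attached to $\sigma$ by Lemma~\ref{le:cover}, this reads
\[
\cF(X)\le A+\eps+\Big[\frac b2(X-\rho^2)-\Phi(a,b)+c_b\nu\Big]-\Delta,\qquad\Delta=\big(A-\cA(a)\big)+c_b\nu+\frac b2(a^2-\rho^2).
\]
By \eqref{eq:cover}, the configurations with $\Delta>\gamma$ have total weight at most $e^{N(A+4\eps-\gamma)}$. Their Gibbs probability is thus eventually below $e^{-\gamma N/2}$.

Suppose $\Delta\le\gamma$. Since $\rho\le a+C\eps$, $c_b\ge c_\beta$, and $b$ is bounded below, each of $A-\cA(a)$, $\nu$ and $(a-\rho)^2$ is $O(\gamma)$. By the continuity of $\cA$ and \eqref{eq:geom}, the quantities $\operatorname{dist}(a,\mathcal M)$, $|a-m_{(1)}|$ and $m_{(2)}^2\le\rho^2-m_{(1)}^2$ tend to zero uniformly as $\gamma\to0$. Choose $\gamma$ small in terms of $\eta$.
\end{proof}

\begin{Remark}
In the classical case, $\cA(0)=\max_m\Phi(m,\beta)$ is the pressure of the network with Gaussian patterns. Whenever the Boolean pressure is larger, $0\notin\mathcal M$ and exactly one pattern is retrieved, as expected in \cite{Ali}.
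\end{Remark}

\section{Criticality, replica symmetry breaking and inequivalence of ensembles}\label{sec:crit}

We first show that constant order parameters describe $\Phi$ to leading order when the overlap is small.

\begin{Lemma}\label{le:rs}
In both statements $q$ denotes a constant.

\emph{(a)} $\Phi(m,b)\ge e(m)+\inf_{q\in[0,1]}\big[\frac14(q-m^2)^2+\alpha V_b(q)\big]$.

\emph{(b)} $S_m(q)\le e(m)+(\frac14+o(1))(q-m^2)^2$ as $(m,q)\to(0,0)$.
\end{Lemma}

\begin{proof}
(a) Take $Q\in\cQ$ with $V_b(Q)<\infty$, and write $D=D_Q$ and $R(z)=\alpha b/(1-bz)$. The function $D$ is nonincreasing, and $\frac12\int(Q-m^2)_+^2=\int_{m^2}^1(1-r-D(r))\,dr$. Lemma~\ref{le:one}(b) gives
\[
2\big[S_m(Q)-e(m)+\alpha V_b(Q)\big]\ge m^2R(D(m^2))+\int_{m^2}^1\big[1-r-D(r)+R(D(r))\big]dr .
\]
Let $D_1$ minimize the convex function $R(z)-z$ on $[0,D(m^2)]$. For $r\ge m^2$ we have $D(r)\le\min(D(m^2),1-r)$. So the right side does not increase when $D(r)$ is replaced by $\min(D_1,1-r)$. This is $D_q(r)$ for the constant $q=1-D_1\ge m^2$, and the right side becomes $\frac12(q-m^2)^2+2\alpha V_b(q)$.

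(b) By Proposition~\ref{pr:bip} we may take $p$ constant. By \eqref{eq:const}, $\psi_m(p)$ is smooth near $(m,p)=(0,0)$, with $\partial_p\psi_m(0)=-m^2/2$ and $\partial_p^2\psi_0(0)=-1/2$. Given $\eps>0$ there is thus $p_0>0$ such that, for small $m$ and $p\le p_0$,
\[
\psi_m(p)+pq/2\le e(m)+p(q-m^2)/2-(1-\eps)p^2/4 .
\]
For small $q$ the right side is below $e(m)$ at $p_0$, so by concavity the supremum is attained in $[0,p_0]$. Maximizing the right side proves the claim.
\end{proof}

The ergodic solution $m=q=p=0$ of the RS equations has pressure
\[
A_E(\alpha,\beta,\lambda)=\log2+\max_{x>0}\Big[\frac\beta\lambda\sqrt{1+\lambda x}-I(x)\Big].
\]
The next theorem proves that it holds exactly up to the surface predicted in \cite[Theorem~3]{AABF}. For the classical counterpart see \cite{Tal98,CCM}.

\begin{Theorem}\label{th:crit}
Let
\[
\beta_c=\frac{\sqrt{1+\lambda(\alpha+\sqrt\alpha)}}{1+\sqrt\alpha}.
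\]
If $\beta\le\beta_c$, then $A=A_E$ and $\mathcal M=\{0\}$. If $\beta>\beta_c$, then $A<A_E$. At $\beta_c$ the pressure is differentiable in $\beta$ but not analytic.
\end{Theorem}

\begin{proof}
The maximizer $x_E$ in $A_E$ is unique and satisfies $b_E:=1-\alpha/x_E=\beta/\sqrt{1+\lambda x_E}$. By \eqref{eq:ann} and \eqref{eq:Am}, $\cA(m)\le A_E$, with equality if and only if $m=0$ and $s_0(x_E)=\log2-I(x_E)$.

Put $\Phi_E(b)=\log2-\frac\alpha2\log(1-b)$. Then $\log2-I(x_E)=\Phi_E(b_E)-b_Ex_E/2$ and $\Phi_E'(b_E)=x_E/2$. The convex function $\Phi(0,\cdot)$ lies below $\Phi_E$, so the two have the same tangent at any contact point in $(0,1)$. Hence $A=A_E$ if and only if $\Phi(0,b_E)=\Phi_E(b_E)$.

For constant $q$ and $b<1$, formula \eqref{eq:const} gives
\[
\frac d{dq}\Big[\frac{q^2}4+\alpha V_b(q)\Big]=\frac q2\Big[1-\frac{\alpha b^2}{(1-b+bq)^2}\Big].
\]
If $b(1+\sqrt\alpha)\le1$, this is nonnegative, and Lemma~\ref{le:rs}(a) gives $\Phi(0,b)=\Phi_E(b)$. Otherwise Lemma~\ref{le:rs}(b), with a small $q>0$, gives $\Phi(0,b)<\Phi_E(b)$. Now $b_E(1+\sqrt\alpha)\le1$ means $x_E\le\alpha+\sqrt\alpha$. This is equivalent to $\beta\le\beta_c$, because $\beta=(1-\alpha/x_E)\sqrt{1+\lambda x_E}$ increases with $x_E$.

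The function $A_E$ is analytic in $\beta$, so $A$ is not analytic at $\beta_c$. It is differentiable there because it is convex in $\beta$ and touches $A_E$ from below.
\end{proof}

At low noise the RS formula fails, by a rigorous form of the familiar negative-entropy argument.

\begin{Proposition}\label{pr:rsb}
For all $\alpha,\lambda>0$, $\ \liminf_{\beta\to\infty}(A_{\rm RS}-A)/\beta>0$.
\end{Proposition}

\begin{proof}
Let $w_m=\inf_h[\E|h+Z|-hm]$. This function is continuous on $[0,1]$, is positive on $[0,1)$, and vanishes at $1$ with infinite slope. Put $y^*_m=(w_m+\sqrt\alpha)^2$ and $x^*=\max_m(m^2+y_m^*)$. The infinite slope gives $x^*>1+\alpha$.

For constant $p$, \eqref{eq:const} gives $0\le\psi_m(p)+p/2-w_m\sqrt p\le C/\sqrt{1+p}$. Hence $S_m(q)\ge w_m^2/(2(1-q))$ for constant $q$, with $0/0=0$. For $m<1$ the difference tends to zero as $q\to1$. If $\chi=b(1-q)<1$, then
\[
S_m(q)+\alpha V_b(q)\ge\frac{bq}2\Big[\frac{w_m^2}\chi+\frac\alpha{1-\chi}\Big]\ge\frac{b-1}2\,y_m^* .
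\]
By \eqref{eq:tangent}, it follows that $A_{\rm RS}\ge\cF(x^*)-x^*/2$.

For $m<1$, fix $\chi=w_m/(w_m+\sqrt\alpha)$ and let $b\to\infty$ with $q=1-\chi/b$. We obtain
\[
s_m(y_m^*)\le-\frac\alpha2\Big[\frac\chi{1-\chi}+\log(1-\chi)\Big]<0 .
\]
Also $s_1(x^*-1)<0$, by \eqref{eq:ann}. Negative values of $s_m$ equal $-\infty$, so $s=-\infty$ on $[x^*,\infty)$. The set $\{s>-\infty\}=\{s\ge0\}$ is compact, so its maximum $x_{\max}$ is smaller than $x^*$. Since $A\le\log2+\cF(x_{\max})$, the claim follows.
\end{proof}

If $\max_m$ and $\min_K$ could be exchanged in \eqref{eq:rel}, the relativistic pressure would follow from the classical one computed in \cite{Ali}. This exchange is not valid. The obstruction is the first-order retrieval transition predicted in \cite{AGS}, whose small-load scaling we use in the proof.

\begin{Proposition}\label{pr:ineq}
There is $\alpha_0>0$ such that $s$ is not concave for $0<\alpha<\alpha_0$. For these $\alpha$ and every $\lambda>0$, there is a nonempty open interval of $\beta$ on which
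\begin{equation}\label{eq:gap}
A(\alpha,\beta,\lambda)<\min_{K>0}\Big[\frac\beta{2\lambda}\Big(K+\frac1K\Big)+A^{\rm cl}(\alpha,\beta K)\Big].
\end{equation}
\end{Proposition}

\begin{proof}
Put $\eps=\sqrt\alpha$ and $\tilde s(x)=\eps^{-2}[s(\eps x)-\log2+\eps x/2]+\frac12\log\eps$. Take $m^2=\eps u$, $b=1+\eps\theta$ and a constant overlap $\eps q$, with $q>\theta>0$. As $\eps\to0$, locally uniformly in the new variables,
\begin{gather*}
e(m)+\frac{(\eps q-m^2)^2}4+\alpha V_b(\eps q)-\frac b2(\eps x-m^2)=\log2-\frac{\eps x}2-\frac{\eps^2}2\log\eps+\eps^2\big(\Gamma+o(1)\big),\\
\Gamma=-\frac{u^2}{12}+\frac{(q-u)^2}4+\frac q{2(q-\theta)}-\frac12\log(q-\theta)-\frac\theta2(x-u).
\end{gather*}

\emph{Lower bounds.} For $b\ge1$ the bracket in Lemma~\ref{le:rs}(a) is convex in the overlap. The function $\Gamma$ is strictly convex in $q$ and diverges at both ends of $(\theta,\infty)$. The two parts of Lemma~\ref{le:rs} therefore show that $\Phi(m,b)-\frac b2(\eps x-m^2)$, rescaled as $\tilde s$, converges to $\bar\Gamma(\theta)=\min_q\Gamma$ for every $\theta>0$. The rescaled functions are convex in $\theta$ on their whole domain. The limit $\bar\Gamma$ is analytic and tends to infinity with $\theta$. So a critical point of $\Gamma$ in $(q,\theta)$ gives a strict minimum of $\bar\Gamma$, and the rescaled infima over $b\ge0$ converge to its value. Direct substitution gives two such points:
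\[
\begin{array}{c|c|c}
(x,u)&(q,\theta)&\Gamma\\\hline
(5,\,0)&(4,\,3)&-1.5\\
(6.65,\,6)&(6.4,\,2.4)&-2.94-\log2
\end{array}
\]
For small $\eps$, the chord of $\tilde s$ between $5$ and $6.65$ thus lies above $-2.15$ at $x=5.5$.

\emph{Upper bound at $x=5.5$.} By Lemma~\ref{le:basic} only $u\in[0,5.5]$ matters. By Lemma~\ref{le:rs}(b), any $(q,\theta)$ gives an asymptotic upper bound. Since $\Gamma$ is convex in $u$, it is enough to check endpoints:
\[
\begin{array}{c|c|c}
\text{range of }u&(q,\theta)&\text{upper bounds for $\Gamma$ at the endpoints}\\\hline
{[0,\,3]}&(4.5,\,3.5)&-2.31,\quad-2.31\\
{[3,\,4.5]}&(5,\,3)&-2.59,\quad-2.22\\
{[4.5,\,5.5]}&(5.25,\,1.25)&-2.20,\quad-2.54
\end{array}
\]
Hence $\tilde s(5.5)<-2.19$ for small $\eps$. At $x_1=5.5\sqrt\alpha$, the function $s$ is therefore strictly below its concave envelope $\hat s$.

Let $-b/2$ be a supergradient of $\hat s$ at $x_1$. By \eqref{eq:ann}, $\hat s(x_1)\le\log2-I(x_1)<\hat s(\alpha)$, so $b>0$. For $\beta=b\sqrt{1+\lambda x_1}$, the point $x_1$ is the only maximizer of $\hat s+\cF$, because $\cF$ is strictly concave. As the maximum in \eqref{eq:main} is attained, $A<\hat s(x_1)+\cF(x_1)$. On the other hand, $A^{\rm cl}(\alpha,\beta K)\ge\hat s(x_1)+\beta Kx_1/2$. By \eqref{eq:tangent}, the right side of \eqref{eq:gap} is at least $\hat s(x_1)+\cF(x_1)$. Both sides of \eqref{eq:gap} are continuous in $\beta$, which gives the interval.
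\end{proof}

\section{Conclusions}\label{sec:concl}

We have computed the microcanonical entropy of the Hopfield model at every load, and from it the pressure of every network whose energy is a continuous function of $\sum_\mu m_\mu^2$. For the relativistic network, the single-pattern hypothesis and the critical surface of \cite{AABF} are correct. The RS pressure, optimized in the order of \eqref{eq:rel}, is an upper bound that is not attained at low noise. At small load and suitable noise, the relativistic network equilibrates at energies where the entropy lies below its concave envelope, which the classical network does not select at any temperature.

We have not located the retrieval boundary beyond its variational description, nor determined where the RS formula is exact inside the retrieval phase. The results concern equilibrium and do not address metastable retrieval.

\appendix
\section{A slice coupled to a sphere via the mechanical analogy}\label{app}

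We prove Proposition~\ref{pr:bip}. The joint concavity, the log-concave truncation of the cascade and the tangent-plane argument are due to \cite[Secs.~5 and~6]{BCHIM}. In our setting any two states can be exchanged by a symmetry, so Pr\'ekopa's theorem suffices for the concavity. The use of synchronization follows \cite{Mou21}. For Ruelle cascades we refer to \cite{PanB}.

Let $d\tau$ be the uniform probability on the sphere $\mathbb S$ of radius $\sqrt N$ in $\R^P$. Fix $k$, and let $(v_\gamma)_{\gamma\in\mathbb N^{k-1}}$ be the Ruelle cascade with parameters $\frac1k,\dots,\frac{k-1}k$. For two states $(\sigma,\tau,\gamma)$ and $(\sigma',\tau',\gamma')$ put
\[
R=\frac{\sigma\cdot\sigma'}N,\qquad\tilde R=\frac{\tau\cdot\tau'}N,\qquad U=\frac{1+\gamma\wedge\gamma'}k,
\]
where $\gamma\wedge\gamma'$ is the depth of the last common ancestor. For $t\ge0$ and $p,\tilde p\in\cP_k$, let $H$ be the centered Gaussian field with covariance $N[tR\tilde R+p(U)R+\tilde p(U)\tilde R]$, and set
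\[
f_N(t,p,\tilde p)=\frac1N\E\log\sum_{\sigma\in\Sigma}\sum_\gamma v_\gamma\int_{\mathbb S}e^Hd\tau-\frac{t+p(1)+\tilde p(1)}2 .
\]
Laplace's method on the sphere and the identity $g_t(y)=\max_{|z|<1}[z\sqrt{ty}+\frac\alpha2\log(1-z^2)]$ give
\[
f_N(t,0,0)+t/2=L_N(\Sigma,g_t)+o(1).
\]
Gaussian integration by parts gives
\begin{equation}\label{eq:df}
df_N=-\tfrac12\E\omega\big[R\tilde R\,dt+R\,dp(U)+\tilde R\,d\tilde p(U)\big].
\end{equation}
The $f_N$ are thus uniformly Lipschitz. Let $f$ be any subsequential limit.

\paragraph{Step 1: $f$ is concave.}
Use the unnormalized cascade weights, which changes $f_N$ by a constant. At each vertex keep only the $n$ largest Poisson points and list them in random order. By monotone convergence it suffices to treat this finite tree. At a level with parameter $\zeta$, the logarithms of the retained points are $-\zeta^{-1}(\log\Gamma_{n+1}+\log u_j)$, where $\Gamma_{n+1}$ is a Gamma variable and the $u_j$ are uniform on $(0,1)$, all independent. So the total exponent $\hat H$, which includes the log-weights, is linear in a finite-dimensional random vector with log-concave density.

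Along a segment in $(t,p,\tilde p)$, let $\Delta$ be the derivative of the covariance, and let $\Delta_{ij}$ be its value on replicas $i,j$. It is constant on the diagonal, and two integrations by parts give
\begin{equation}\label{eq:f2}
Nf_N''=-\tfrac12\E\omega\big[\Delta_{12}^2-4\Delta_{12}\Delta_{13}+3\Delta_{12}\Delta_{34}\big].
\end{equation}
Fix two states $x_1,x_2$ and put $d=\Delta(x_1,\cdot)-\Delta(x_2,\cdot)$. With $\int$ denoting integration over all states, the function
\[
\Lambda(\theta)=\E\,\frac{e^{\hat H(x_1)+\hat H(x_2)}}{\big(\int e^{\hat H+\theta d}\big)^2}
\]
is log-concave, since marginals of log-concave functions are log-concave (Pr\'ekopa's theorem).

The two states can be exchanged by a permutation within the blocks, a reflection of $\mathbb S$ and an automorphism of the tree. The permutation exists because each block has as many sites with signs $(+,-)$ as with signs $(-,+)$. This map preserves the reference measure, $\Delta$ and the law of $\hat H$, and it sends $d$ to $-d$. So $\Lambda$ is even, and $\Lambda''(0)\le0$. Integrating this inequality over $x_1,x_2$ gives
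\[
3\,\E\omega\big[(\Delta_{13}-\Delta_{23})(\Delta_{14}-\Delta_{24})\big]\le\E\omega\big[(\Delta_{13}-\Delta_{23})^2\big].
\]
By symmetry among replicas, this says that \eqref{eq:f2} is nonpositive.

\paragraph{Step 2: the Hamilton--Jacobi equation.}
We claim that, at every point, $f$ has a supergradient $-\frac12(\ell,q,\tilde q)$, for the pairing $(\cdot,\cdot)$, such that
\begin{equation}\label{eq:hj}
q,\tilde q\in\cQ\cap\cP_k,\qquad0\le\ell-(q,\tilde q)\le1/k .
\end{equation}
These conditions are closed, so it suffices to consider interior points where $f$ is differentiable.

The kernels $R,\tilde R,U$ are positive semidefinite with unit diagonal, and the log-partition function has variance $O(N)$. We can therefore use the Ghirlanda--Guerra perturbation, Panchenko's synchronization theorem \cite[Secs.~3 and~4]{PanM} and Talagrand's positivity principle \cite[Theorem~2.16]{PanB}. Together they give the following. One can add to $H$ an independent Gaussian field of variance $o(N)$, whose covariance is a power series in $R,\tilde R,U$ with nonnegative coefficients, so that every limit law of $(R,\tilde R,U)$ under $\E\omega$ is carried by a totally ordered subset of $[0,1]^3$.

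The added field is again a sum of independent contributions along the tree. By the invariance of cascades, $U$ remains uniform on $\{\frac1k,\dots,1\}$. A limit law is thus that of $(Q(u),\tilde Q(u),\lceil ku\rceil/k)$, with $u$ uniform and $Q,\tilde Q\in\cQ$.

The perturbed pressures still converge to $f$. Apart from the subtracted term, they are convex in the square roots of $t$ and of the increments of $p$ and $\tilde p$, so their gradients converge at the chosen point. By \eqref{eq:df}, $\ell=(Q,\tilde Q)$, while $q$ and $\tilde q$ are the averages of $Q$ and $\tilde Q$ over the $k$ intervals. On each interval, the covariance of $Q$ and $\tilde Q$ lies between $0$ and the oscillation of $Q$. This proves \eqref{eq:hj}.

\paragraph{Step 3: the Cauchy condition.}
At $t=0$ the cascade recursion is additive over the blocks and the sphere. We have
\begin{equation}\label{eq:cauchy}
f(0,p,\tilde p)=\psi(p)+\tilde\psi(\tilde p),\qquad\tilde\psi(tq)+\frac t2=\inf_{b>0}\Big[\alpha V_b(q)+I\Big(\frac tb\Big)\Big]\quad(q\in\cQ\cap\cP_k).
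\end{equation}
The second formula is Talagrand's value for a sphere in a cascade field \cite[Proposition~3.1]{Tal06}, rescaled to radius $\sqrt N$; see also \cite[(2.11)]{Ali}.

The Ising term is known as well \cite{BM}, and can be checked as follows. On a block of $n$ neurons with average $a\in(-1,1)$, drop the constraint and add the field $h$ for which $\phi_p'(0,h)=a$. The pressure per neuron is then $\phi_p(0,h)$. Under $\E\omega$ the neurons of one replica are i.i.d.\ with mean $a$, so the constraint has averaged probability at least $1/(n+1)$. The constrained and unconstrained log-partition functions thus differ by at most $\log(2n+2)$ with probability at least $1/(2n+2)$. Both have fourth central moments $O(n^2)$, uniformly in $h$, so their means differ by $O(n^{3/4})$. For $a=\pm1$ a direct computation gives $\psi_{\pm1}(p)=-\frac12\int p$.

By Step~1, $\psi$ is concave. Since $\phi_p''>0$, the implicit function theorem shows that it is differentiable in the interior of $\cP_k$.

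\paragraph{Step 4: the lower bound.}
Take a supergradient as in \eqref{eq:hj} at $(t,0,0)$, and evaluate its tangent plane at $(0,p,tq)$. For all $p\in\cP_k$ we get
\[
f(t,0,0)\ge\psi(p)+\tfrac12(p,q)+\tilde\psi(tq)-\frac t{2k}.
\]
This extends to $p\in\cP_{kk'}$. Let $\bar p\in\cP_k$ be the average of $p$ over the $k$ intervals, so that $(p,q)=(\bar p,q)$. Step~2, with $kk'$ in place of $k$, provides a supergradient $-q'/2$ of $\psi$ at $\bar p$ with $q'$ nondecreasing. Chebyshev's integral inequality on each interval gives
\[
\psi(p)\le\psi(\bar p)-\tfrac12(q',p-\bar p)\le\psi(\bar p).
\]
With $k=1$, this proves the last assertion of Proposition~\ref{pr:bip}. With \eqref{eq:cauchy} and $k\to\infty$, it shows that $\liminf_NL_N(\Sigma,g_t)$ is at least the right side of \eqref{eq:bip}.

\paragraph{Step 5: the upper bound.}
Fix $q\in\cQ$ and let $\bar q\in\cP_k$ be its average over the $k$ intervals. For $\eps>0$, let $p\in\cP_k$, with values $p_1,\dots,p_k$, maximize
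\[
\psi(p)+\tfrac12(p,\bar q)+\eps\sum_{l=1}^{k+1}\log(p_l-p_{l-1})\qquad\text{over }0=p_0<p_1<\dots<p_k<p_{k+1}=t .
\]
Take a supergradient $-\frac12(\ell,q',\tilde q)$ as in \eqref{eq:hj} at $(0,p,t\bar q)$. Necessarily $\nabla\psi(p)=-q'/2$. Stationarity in the direction $t\tilde q-p$ gives $\frac12(\bar q-q',t\tilde q-p)\le(k+1)\eps$. Using the tangent plane, $\ell\ge(q',\tilde q)$ and $(p,\bar q)=(p,q)$, we find
\begin{align*}
f(t,0,0)&\le\psi(p)+\tilde\psi(t\bar q)-\tfrac t2\ell+\tfrac12(q',p)+\tfrac t2(\tilde q,\bar q)\\
&\le\psi(p)+\tfrac12(p,q)+\tilde\psi(t\bar q)+(k+1)\eps .
\end{align*}
Let $\eps\to0$ and then $k\to\infty$. Since $D_{\bar q}(0)=D_q(0)$ and $D_{\bar q}\to D_q$ uniformly, $V_b(\bar q)\to V_b(q)$. By \eqref{eq:cauchy}, $\limsup_NL_N(\Sigma,g_t)$ is at most the right side of \eqref{eq:bip} with the restriction $p(1)\le t$. Together with Step~4, this proves both forms of \eqref{eq:bip}.\qed

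\end{document}
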